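\documentclass[a4paper]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Observability and the rate of smoothing]
{Observability and the rate of Gelfand-Shilov smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

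\begin{document}

\begin{abstract}
This note asks how observability of a contraction semigroup on $L^2(\RR^d)$
depends on the rate at which it smooths into a Gelfand-Shilov space
$S^\mu_\nu$ with $0<\mu<1$. If each derivative and each power of $\abs{x}$
costs a factor $t^{-r}$ at time $t$, then sets that are thick at scale
$\abs{x}^\delta$, $0\le\delta\le1$, are admissible sensors whenever
$\mu+\delta\min\{\nu,r\}<1$. This improves the known condition
$\mu+\delta\nu<1$ and is sharp for the class. Moreover, all such semigroups
are observable in every time from every set of positive measure if and only if
$\mu+r<1$. For a general monotone rate $D(t)$ and $\mu+\delta\nu<1$, smoothing
guarantees observability if and only if $\log\log D$ is integrable at zero.
As an application, coercive non-quadratic equations of Shubin type with
complex coefficients, bounded and measurable in time, are observable from all
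space-time sets of positive measure.
\end{abstract}
\maketitle

\section{Introduction and results}

Observability of parabolic equations is commonly proved by playing an
uncertainty principle against the decay of high frequencies, see
\cite{LR,Miller10}. Martin \cite{Martin21} showed that this needs no spectral
information on the generator if the semigroup smooths into a Gelfand-Shilov
space. Throughout, we fix $0<\mu<1$ and $\nu\ge1-\mu$, write
$\jx=(1+\abs{x}^2)^{1/2}$, and denote the norm of $L^2(\RR^d)$ by
$\norm{\cdot}$. All semigroups act on $L^2(\RR^d)$ and are strongly
continuous. The smoothing estimate in question is
\begin{equation}\label{eq:smoothing}
 \norm{\jx^n\partial^\beta\cT(t)g}
 \le\frac{C^{1+n+\abs\beta}}{t^{r_1+r_2(n+\abs\beta)}}
 (n!)^\nu(\abs\beta!)^\mu\norm g
\end{equation}
for all $g\in L^2(\RR^d)$, $t\in(0,1)$, $n\in\NN_0$, and $\beta\in\NN_0^d$,
with constants $C\ge1$, $r_1\ge0$, and $r_2>0$. The semigroup is
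\emph{observable} from a measurable set $\omega$ in time $T$ if, for some
$C_{\mathrm{obs}}$,
\[
 \norm{\cT(T)g}^2\le C_{\mathrm{obs}}\int_0^T\norm{\cT(t)g}_{L^2(\omega)}^2\dd t,
 \qquad g\in L^2(\RR^d).
\]

Suppose that $\omega$ fills a fixed proportion of every ball $B(x,\rho(x))$,
where $0<\rho(x)\le R\jx^\delta$. By \cite[Theorem~2.11]{Martin21}, in the
form given by Dicke and Seelmann \cite[Corollary~1.2]{DS}, every contraction
semigroup with \eqref{eq:smoothing} is observable from $\omega$ in every time
provided that $\mu+\delta\nu<1$, and
$\log C_{\mathrm{obs}}=O(T^{-2r_2/(1-\mu-\delta\nu)})$ as $T\to0$. In these
results the space $S^\mu_\nu$ determines the geometry, and the rate $t^{-r_2}$
only affects the cost. We ask what the rate actually decides. Does faster
smoothing permit smaller sensor sets, and how slow may the smoothing be?

For $\delta\in[0,1]$, we call a measurable set $\omega\subset\RR^d$
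\emph{$\delta$-distributed} if, for some $R\ge1$,
\begin{equation}\label{eq:distributed}
 \abs{\omega\cap B(x,R\jx^\delta)}\ge R^{-1}\jx^{-R}
 \quad\text{for all}\quad x\in\RR^d.
\end{equation}
The sets just described are $\delta$-distributed, even if the proportion decays
polynomially in $\abs x$. To see this, apply Vitali's covering lemma to the
balls $B(y,\rho(y))$ with $y\in B(x,1)$. A set is $1$-distributed if and only
if it has positive measure, because $B(0,r)\subset B(x,(r+1)\jx)$.

\begin{theorem}\label{thm:fast}
Let $r_2>0$ and $\delta\in[0,1]$, and set $s=\mu+\delta\min\{\nu,r_2\}$.
\begin{enumerate}[(a)]
\item Let $s<1$. Then every contraction semigroup satisfying
\eqref{eq:smoothing} is observable in every time from every
$\delta$-distributed set $\omega$. More precisely, for each
$p>(1+\delta)r_2/(1-s)$ there is $K\ge1$ such that
\[
 \norm{\cT(T)g}\le\e^{K(1+\abs E^{-p})}\int_E\norm{\cT(t)g}_{L^2(\omega)}\dd t
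\]
for all $g$, all $T>0$, and all measurable $E\subset(0,T)$ with $\abs E>0$.
\item Let $s\ge1$. Then there is a set $\omega$, filling at least half of every
ball $B(x,\jx^\delta/2)$, with the following property. For each $T>0$, some
selfadjoint contraction semigroup satisfies \eqref{eq:smoothing} with $r_1=1$
and is not observable from $\omega$ in time $T$. If $s>1$, one semigroup serves
for all $T$.
\end{enumerate}
\end{theorem}

Thus the rate $r_2$ takes the place of the decay index $\nu$ as soon as it is
the smaller of the two. The choice $\delta=1$, which the condition
$\mu+\delta\nu<1$ always excludes, gives the following statement.
\emph{For contraction semigroups, \eqref{eq:smoothing} guarantees observability
in every time from every set of positive measure if and only if $\mu+r_2<1$.}
Part~(a) also lowers the exponent in the cost. Moreover, it yields
observability for polynomially decaying densities, which was not obtained in
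\cite[Theorem~2.5 and Remark~2.6]{DS}. For particular operators, densities
with faster decay were treated in \cite{DSV,AS}.

The proof concerns single trajectories, and if $r_2<\nu$ it uses only one of
the weights $\jx^n$, see Theorem~\ref{thm:curves}. It therefore also applies to
non-autonomous equations. For $k,m\in\NN$, let
$V=\{f\in H^m(\RR^d)\colon\jx^kf\in L^2(\RR^d)\}$ with its natural norm.

\begin{theorem}\label{thm:shubin}
Let $k,m\in\NN$ with $(k,m)\ne(1,1)$, let $T>0$, and let
\[
 P(t)=\sum_{\abs\alpha/m+\abs\beta/k\le2}c_{\alpha\beta}(t)\,x^\beta\partial^\alpha,
 \qquad c_{\alpha\beta}\in L^\infty((0,T);\CC).
\]
Suppose that
$\operatorname{Re}\langle P(t)f,f\rangle\ge c\norm f_V^2-C\norm f^2$ with some
$c,C>0$, for all Schwartz functions $f$ and almost all $t$. Then, for every
measurable $\Omega\subset(0,T)\times\RR^d$ of positive measure, there is $K$
such that all solutions $u\in L^2(0,T;V)\cap H^1(0,T;V')$ of
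$\partial_tu+P(t)u=0$ satisfy
\[
 \norm{u(T)}\le K\norm u_{L^2(\Omega)}.
\]
\end{theorem}

For the selfadjoint operator $(-\Delta)^m+\abs x^{2k}$ and
$\Omega=(0,T)\times\omega$, this is due to Martin
\cite[Theorem~2.3]{Martin22}. His proof uses a spectral inequality and also
covers fractional powers, as does that of Alphonse \cite{Alphonse} for the
harmonic oscillator. Theorem~\ref{thm:shubin} includes, for instance,
$a(t)(-\Delta)^m+b(t)\abs x^{2k}$ with bounded measurable $a,b$ whose real
parts have a positive lower bound. The case $k=m=1$ has to be excluded by
\cite[Theorem~1.10]{MillerCones}.

We now turn to slow smoothing. Given a non-increasing function
$D\colon(0,1)\to[3,\infty)$, we replace \eqref{eq:smoothing} by
\begin{equation}\label{eq:rate}
 \norm{\jx^n\partial^\beta\cT(t)g}
 \le\bigl(CD(t)\bigr)^{1+n+\abs\beta}(n!)^\nu(\abs\beta!)^\mu\norm g
\end{equation}
with some $C\ge1$.

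\begin{theorem}\label{thm:slow}
\leavevmode
\begin{enumerate}[(a)]
\item If $\int_0^1\log\log D(t)\dd t<\infty$ and $\mu+\delta\nu<1$, then every
contraction semigroup satisfying \eqref{eq:rate} is observable in every time
from every $\delta$-distributed set.
\item If $\int_0^1\log\log D(t)\dd t=\infty$, then there is a contraction
semigroup satisfying \eqref{eq:rate} that is not observable, in any time, from
any set whose complement contains a ball.
\item For every measurable $\omega$ with $\abs{\RR^d\setminus\omega}>0$, there
is a contraction semigroup that satisfies \eqref{eq:rate} with some $D$ and is
not observable from $\omega$ in any time.
\end{enumerate}
\end{theorem}

For example, the rate $D(t)=\exp\exp(t^{-a})$ suffices exactly when $a<1$.
By~(c), instantaneous smoothing with no control of the rate guarantees
observability only from sets of full measure. The integral is the one in
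Levinson's $\log\log$ theorem \cite{Levinson}, although that theorem is not
used here. Sufficient conditions for abstract spectral inequalities and
dissipation estimates with non-polynomial rates can be found in
\cite{DM,GMS}, see also \cite{GS}. We have not found the double logarithm, or a
converse, in the literature on this method.

The spatial part of our argument follows Kovrijkine \cite{Kovrijkine}, together
with a reduction to a bounded region as in \cite{DSV,DS}. The iteration in time
is a variant of those in \cite{Miller10,PW}, and time steps defined through the
measure of $E$ also occur in \cite{WZ}. The additional ingredient behind
Theorem~\ref{thm:fast} is to choose the time of observation according to the
trajectory, at the end of a short interval on which the norm hardly decreases.
Smoothing over this short interval localizes the solution, while smoothing over
a much longer interval controls its complex growth. The semigroups in
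Theorem~\ref{thm:slow}\,(b) and~(c) are chains of weakly coupled Jordan blocks,
each of which hides a signal from the sensor for a short while before passing
it on.

\section{Proof of the observability estimates}\label{sec:positive}

We write $q=1/(1-\mu)$. The letter $K$ denotes constants that depend only on
the fixed parameters and may change from line to line. All positive results
are derived from the following statement.

\begin{theorem}\label{thm:curves}
Let $\sigma>0$ and $\delta\in[0,1]$ with $s:=\mu+\delta\sigma<1$. Let
$D\colon(0,1)\to[3,\infty)$ be non-increasing with $D(\tau)\ge\tau^{-\sigma}$
and $\int_0^1\log\log D(\tau)\dd\tau<\infty$. Let $u\in C([0,T];L^2(\RR^d))$
have non-increasing norm. Suppose that, for all $\tau\in(0,1)$ and
$t\in[\tau,T]$,
\begin{equation}\label{eq:G}
 \norm{\partial^\beta u(t)}
 \le\e^{D(\tau)}D(\tau)^{\abs\beta}(\abs\beta!)^\mu\norm{u(t-\tau)},
 \qquad\beta\in\NN_0^d.
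\end{equation}
Suppose also that one of the following two estimates holds for all these
$\tau$ and $t$:
\begin{align}
 \norm{\jx^nu(t)}&\le C_0\tau^{-\sigma n}\norm{u(t-\tau)}
 &&\text{for one fixed }n\in\NN,\label{eq:M1}\\
 \norm{\jx^nu(t)}&\le\e^{D(\tau)}D(\tau)^n(n!)^\sigma\norm{u(t-\tau)}
 &&\text{for all }n\in\NN.\label{eq:M2}
\end{align}
Let $\omega_t$ be the sections of a measurable subset of $(0,T)\times\RR^d$,
and assume that they satisfy \eqref{eq:distributed}, with the same $R$, for all
$t$ in a measurable set $E\subset(0,T)$ with $\abs E>0$. Then
\[
 \norm{u(T)}\le\e^{H_0}\int_E\norm{u(t)}_{L^2(\omega_t)}\dd t,
\]
where $H_0$ depends only on $\abs E,D,d,\mu,\sigma,\delta,R$ and, in case of
\eqref{eq:M1}, on $n$ and $C_0$. If $D(\tau)=C\tau^{-r}$ and
$p>(1+\delta)r/(1-s)$, one may take $H_0=K(1+\abs E^{-p})$.
\end{theorem}

The proof has three steps. We first estimate a single function that is known
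to be localized (Lemma~\ref{lem:static}). We then find a time at which $u(t)$
is such a function (Lemma~\ref{lem:step}). Finally, we iterate.

\subsection{The estimate at a fixed time}

We use \cite[Lemma~1]{Kovrijkine} in the following form. There is an absolute
constant $c\ge1$ such that, if $\phi$ is holomorphic in $\{\abs\zeta<5\}$ with
$\phi(0)=1$ and $\abs\phi\le\e^\Lambda$ on $\{\abs\zeta\le4\}$, then
$1\le(c/\abs S)^{c\Lambda}\sup_S\abs\phi$ for all $S\subset[0,1]$ of positive
measure.

\begin{lemma}\label{lem:local}
Let $F$ be entire on $\CC^d$, let $x_0\in\RR^d$, and suppose that
$\abs{F(z)}\le\e^\Lambda\abs{F(x_0)}$ for $\abs{z-x_0}\le4\ell$. Then every
$W\subset B(x_0,\ell)$ of positive measure satisfies
\[
 \abs{F(x_0)}\le\bigl(K\ell^d/\abs W\bigr)^{c\Lambda}\sup_W\abs F,
\]
where $K$ depends only on $d$.
\end{lemma}

\begin{proof}
In polar coordinates we find a unit vector $v$ such that
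$S=\{t\in[0,1]\colon x_0+t\ell v\in W\}$ has measure at least
$\abs W/(K\ell^d)$. If $F(x_0)\ne0$, take
$\phi(\zeta)=F(x_0+\zeta\ell v)/F(x_0)$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $\omega$ satisfy \eqref{eq:distributed}, let $L,D,X\ge3$, and let
$\norm f=1$. Suppose that
\[
 \norm{\partial^\beta f}\le\e^LD^{\abs\beta}(\abs\beta!)^\mu
 \quad\text{for all }\beta,
 \qquad
 \norm f_{L^2(\RR^d\setminus B(0,X))}\le\tfrac12.
\]
Then, with $Z=DX^\delta$,
\[
 -\log\norm f_{L^2(\omega)}\le K(\log X)^2\,(ZL^\mu+Z^q).
\]
\end{lemma}

\begin{proof}
Put $a_j=\norm{\abs\xi^j\hat f}$, $N=\lceil L\rceil$, and $b=\e\sqrt dD$. By
Plancherel's theorem, $a_j\le b^j(j!)^\mu$ for $j\ge N$. For $j\le N$,
H\"older's inequality gives $a_j\le a_N^{j/N}\le(bN^\mu)^j$. Since
$y^j/(j!)^{1-\mu}=2^{-j}((2y)^{qj}/j!)^{1-\mu}\le2^{-j}\e^{(2y)^q}$ for
$y\ge0$, we obtain
\[
 \norm{\e^{r\abs\xi}\hat f}\le\sum_{j\ge0}\frac{r^ja_j}{j!}
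 \le\e^{rbN^\mu}+2\e^{(2rb)^q},\qquad r>0.
\]
By Fourier inversion, $f$ extends to an entire function, and $\abs{f(z)}$ is at
most $K$ times the right-hand side with $r=\abs{\operatorname{Im}z}+1$.

Choose $x_0\in B(0,X)$ with $\abs{f(x_0)}\ge\frac12\abs{B(0,X)}^{-1/2}$, and
let $\ell=R\langle x_0\rangle^\delta\in[1,2RX^\delta]$. Then
Lemma~\ref{lem:local} applies with $\Lambda=K(ZL^\mu+Z^q+\log X)$. By
\eqref{eq:distributed}, the measure $m$ of $\omega\cap B(x_0,\ell)$ is at least
$X^{-K}$. By Chebyshev's inequality, the set
\[
 W=\bigl\{x\in\omega\cap B(x_0,\ell)\colon
 \abs{f(x)}^2\le2\norm f_{L^2(\omega)}^2/m\bigr\}
\]
has measure at least $m/2$. Hence
$X^{-K}\le\abs{f(x_0)}\le X^{K\Lambda}\norm f_{L^2(\omega)}$, which proves the
claim.
\end{proof}

It is essential that only a fixed fraction of the mass of $f$ has to lie in
$B(0,X)$. The tail need not be small in comparison with
$\norm f_{L^2(\omega)}$.

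\subsection{Good times}

In the situation of Theorem~\ref{thm:curves}, fix any number
$I>\int_E\norm{u(t)}_{L^2(\omega_t)}\dd t$. It suffices to prove
$\norm{u(T)}\le\e^{H_0}I$, so we may assume that $\norm{u(T)}\ge I$. The
function
\[
 G(t)=\log\bigl(\norm{u(t)}/I\bigr)
\]
is then non-negative and non-increasing on $[0,T]$.

\begin{lemma}\label{lem:step}
Let $0\le a<b\le T$ with $\abs{E\cap(a,b)}=2\tau$, where $\tau\in(0,1)$. If
$H\ge G(a)$ and $H^{1-s}\ge D(\tau)^{1+\delta}$, then
\[
 G(b)\le KD(\tau)^{1+\delta}H^s(\log H)^2.
\]
\end{lemma}

\begin{proof}
Write $D=D(\tau)$ and $N=\lceil H\rceil$. Note that $3\le D\le H$ and
$1/\tau\le H^{1/\sigma}$. Choose $a<t_0<\dots<t_N=b$ with
$\abs{E\cap(a,t_0)}=\tau$ and $\abs{E\cap(t_{i-1},t_i)}=\tau/N$ for
$1\le i\le N$. Since $0\le G\le H$ on $[a,b]$, there is $i$ with
$G(t_{i-1})-G(t_i)\le1$. The set $E\cap(t_{i-1}+\tau/(2N),t_i)$ has measure at
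least $\tau/(2N)$. It therefore contains a time $t$ with
\begin{equation}\label{eq:goodtime}
 \norm{u(t)}_{L^2(\omega_t)}\le2NI/\tau.
\end{equation}
By construction, $t-\tau\ge a$ and $t-\tau/(2N)\ge t_{i-1}$, so that
\begin{equation}\label{eq:twoscales}
 \norm{u(t-\tau)}\le\e^H\norm{u(t)},
 \qquad
 \norm{u(t-\tau/(2N))}\le\e\norm{u(t)}.
\end{equation}

Let $f=u(t)/\norm{u(t)}$. By \eqref{eq:G} and the first inequality in
\eqref{eq:twoscales}, $f$ satisfies the derivative bounds of
Lemma~\ref{lem:static} with $L=2H$. If \eqref{eq:M1} holds, we apply it with
the short time step $\tau/(2N)$ and get
\[
 \norm{\jx^nf}\le\e C_0(2N/\tau)^{\sigma n}\le\e C_0\bigl(D(2N)^\sigma\bigr)^n.
\]
If \eqref{eq:M2} holds, we apply it with time step $\tau$ and $n=N$ and get
$\norm{\jx^Nf}\le(\e^2DN^\sigma)^N$. In either case the tail condition of
Lemma~\ref{lem:static} holds with $X=KDH^\sigma$.

Now $\log X\le K\log H$ and $Z\le KD^{1+\delta}H^{\delta\sigma}\le KH^{1-\mu}$.
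In particular, $Z^q=Z\cdot Z^{\mu q}\le KZH^\mu$. Lemma~\ref{lem:static} and
\eqref{eq:goodtime} yield
\[
 G(b)\le G(t)\le-\log\norm f_{L^2(\omega_t)}+\log(2N/\tau)
 \le KD^{1+\delta}H^s(\log H)^2.\qedhere
\]
\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Fix $\kappa>0$ and $\theta$ with $s+(1+\delta)\kappa<\theta<1$. Let $H_0\ge3$
be so large that $KH^{s+(1+\delta)\kappa}(\log H)^2\le H^\theta$ for all
$H\ge H_0$, with $K$ from Lemma~\ref{lem:step}. For $j\ge1$ define
\[
 H_j=H_0^{\theta^{-j}},
 \qquad
 \tau_j=2\,\abs{\{\tau\in(0,1)\colon D(\tau)>H_j^\kappa\}}>0.
\]
Counting for each $\tau$ the indices $j$ with $H_j^\kappa<D(\tau)$, we find
\[
 \sum_{j\ge1}\tau_j\le\frac2{\log(1/\theta)}
 \int_0^1\log^+\frac{\log D(\tau)}{\kappa\log H_0}\dd\tau.
\]
By dominated convergence, the right-hand side tends to zero as $H_0\to\infty$.
We enlarge $H_0$ until
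\begin{equation}\label{eq:budget}
 2\sum_{j\ge1}\tau_j\le\min\{1,\abs E\}.
\end{equation}
Then $D(\tau_j)\le H_j^\kappa$, because $D$ is non-increasing.

Take $J\ge1$ with $G(0)\le H_J$. By \eqref{eq:budget}, there are times
$0=a_J<\dots<a_0\le T$ with $\abs{E\cap(a_j,a_{j-1})}=2\tau_j$. By
Lemma~\ref{lem:step}, the inequality $G(a_j)\le H_j$ implies
$G(a_{j-1})\le H_j^\theta=H_{j-1}$. Thus $G(T)\le G(a_0)\le H_0$.

If $D(\tau)=C\tau^{-r}$, we choose $\kappa=r/p$. Then
$\tau_j\le KH_j^{-1/p}$ and $\sum_j\tau_j\le KH_0^{-1/p}$, so that
$H_0=K(1+\abs E^{-p})$ meets all requirements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}\,(a) and
Theorem~\ref{thm:slow}\,(a)]
We apply Theorem~\ref{thm:curves} to $u(t)=\cT(t)g$. Assume first
\eqref{eq:smoothing}. If $\nu\le r_2$, then \eqref{eq:G} and \eqref{eq:M2} hold
with $\sigma=\nu$ and $D(\tau)=K\tau^{-r_2}$. If $r_2<\nu$, then for each
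$n\in\NN$ the estimates \eqref{eq:G} and \eqref{eq:M1} hold with
$\sigma=r_2+r_1/n$ and $D(\tau)=K\tau^{-\sigma}$. We take $n$ so large that
$\mu+\delta\sigma<1$ and $p>(1+\delta)\sigma/(1-\mu-\delta\sigma)$.

Under \eqref{eq:rate}, we have \eqref{eq:G} and \eqref{eq:M2} with $\sigma=\nu$
and with $CD(\tau)+\tau^{-\nu}$ in place of $D(\tau)$. This replacement
preserves the convergence of the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shubin}]
After replacing $P(t)$ by $P(t)+C$ and $u$ by $\e^{-Ct}u$, the operators $P(t)$
are accretive and $\norm{u(t)}$ is non-increasing. By Lemma~\ref{lem:shubin} in
the appendix, \eqref{eq:G} and \eqref{eq:M1} hold with
\[
 \mu=\frac k{k+m},\qquad\sigma=\frac1{2k},\qquad n=1,\qquad
 D(\tau)=K\tau^{-1/2}.
\]
The condition $\mu+\sigma<1$ reads $k+m<2km$, that is, $(k,m)\ne(1,1)$. By
Fubini's theorem, there are $r>0$ and a set $E$ of positive measure such that
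the sections of $\Omega$ satisfy $\abs{\omega_t\cap B(0,r)}\ge1/r$ for
$t\in E$. Theorem~\ref{thm:curves} with $\delta=1$ and the Cauchy-Schwarz
inequality finish the proof.
\end{proof}

\section{Proof of sharpness}

Both constructions use finite-dimensional spaces on which a Gelfand-Shilov
norm is controlled by the $L^2$-norm. We introduce these first. For
Theorem~\ref{thm:fast}\,(b) it then suffices to place eigenfunctions in the
holes of $\omega$. For Theorem~\ref{thm:slow} we build a chain of delays.

\subsection{Finite-dimensional spaces}

The space $S^\mu_{1-\mu}(\RR)$ is nontrivial, and its elements are entire
functions bounded by $C\exp(-a\abs x^q+b\abs y^q)$ at $x+iy$ for some
$a,b,C>0$, see \cite[Chapter~IV]{GelfandShilov}. By a translation, a tensor
product, and a dilation we obtain an entire function $\psi$ on $\CC^d$ with
\[
 \psi(0)=1,\qquad\abs{\psi(x+iy)}\le K\exp(-2\abs x^q+b_0\abs y^q).
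\]
Let $\cG$ be the Banach space of entire functions with finite norm
\[
 \norm f_\cG=\sup_{x,y\in\RR^d}\abs{f(x+iy)}
 \exp\bigl(\abs x^q-(b_0+1)\abs y^q\bigr).
\]
Cauchy's estimate on polydiscs of radius $\abs\beta^{1-\mu}$ gives
$\abs{\partial^\beta f(x)}\le K^{\abs\beta}(\abs\beta!)^\mu
\e^{-\abs{x/2}^q}\norm f_\cG$, and therefore
\begin{equation}\label{eq:embedding}
 \norm{\jx^n\partial^\beta f}
 \le K^{1+n+\abs\beta}(n!)^{1-\mu}(\abs\beta!)^\mu\norm f_\cG.
\end{equation}
For $L\in\NN$, let $F_L$ consist of the functions $\psi P$, where $P$ is a
polynomial of degree at most $L$. We also set $F_0=\{0\}$.

\begin{lemma}\label{lem:spaces}
\leavevmode
\begin{enumerate}[(i)]
\item The union of the spaces $F_L$ is dense in $L^2(\RR^d)$.
\item There is $c_0\ge1$ with $\norm f_\cG\le\e^{c_0L}\norm f$ for all
$L\in\NN$ and $f\in F_L$.
\item For every ball $B$ and all sufficiently large $L$, the space $F_L$ has a
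subspace of dimension at least $L^{\mu/2}$ on which
$\norm f_{L^2(\RR^d\setminus B)}\le\exp(-L^{\mu/2})\norm f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $g$ is orthogonal to all $F_L$, the Fourier transform of $\psi\bar g$ is
entire and vanishes to infinite order at $0$. Since $\psi\ne0$ almost
everywhere, $g=0$.

(ii) Let $r=L^{1-\mu}$ and $Q=[-r,r]^d$, and normalize $P$ by
$\max_Q\abs P=\abs{P(x_0)}=1$ with $x_0\in Q$. The Bernstein-Walsh inequality
in each variable and Young's inequality give, for $z=x+iy$,
\[
 \abs{P(z)}\le\prod_{j=1}^d\bigl(1+2\abs{z_j}/r\bigr)^L
 \le\e^{2dL^\mu\abs z}\le\exp(KL+\abs x^q+\abs y^q).
\]
Hence $\norm{\psi P}_\cG\le\e^{KL}$. Lemma~\ref{lem:local} applies with
$\ell=3\sqrt d\,r$ and $\Lambda=KL$, both to $P$ at $x_0$ and to $\psi$ at $0$.
For a large constant $K'$, each of the sets $\{\abs P<\e^{-K'L}\}$ and
$\{\abs\psi<\e^{-K'L}\}$ therefore fills at most a third of $Q$. Thus
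$\norm{\psi P}\ge(\abs Q/3)^{1/2}\e^{-2K'L}$.

(iii) Here constants may depend on $B$. After passing to a smaller ball, we may
assume that $B=B(x_0,2\rho)$ with $\rho\le1/2$ and that $\abs\psi$ is bounded
below on $B'=B(x_0,\rho)$. Let $n=\lfloor L/4\rfloor$, $r=2L^{1-\mu}$, and
\[
 Y(x)=\mathrm{Ch}_n\bigl(1+(4\rho^2-\abs{x-x_0}^2)/r^2\bigr),
\]
where $\mathrm{Ch}_n$ is the Chebyshev polynomial of degree $n$. On $B'$ we
have $Y\ge\frac12(1+\rho/r)^n\ge\frac12\e^{L^\mu/K}$. Let $x\notin B$ and
$w=\abs{x-x_0}/r$. If $w\le1$, then $\abs{Y(x)}\le1$. Otherwise,
\[
 \abs{Y(x)}\le(2w^2)^n\le\e^{2nw^q}\le\exp(\abs x^q+\abs{x_0}^q).
\]
So $\abs{\psi Y}\le K\e^{-\abs x^q}$ outside $B$. If
$\deg P\le N:=\lceil L^{\mu/2}\rceil$, the inequalities of Chebyshev and
Nikolskii for polynomials give $\abs{P(x)}\le(K\jx)^N\norm P_{L^2(B')}$.
Consequently,
\[
 \norm{\psi YP}_{L^2(\RR^d\setminus B)}\le(KN)^N\norm P_{L^2(B')}
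 \le K(KN)^N\e^{-L^\mu/K}\norm{\psi YP}.
\]
For large $L$, the functions $\psi YP$ lie in $F_L$ and form the required
subspace.
\end{proof}

\subsection{Eigenfunctions in the holes}

\begin{proof}[Proof of Theorem~\ref{thm:fast}\,(b)]
Let $\sigma=\min\{\nu,r_2\}$. The assumption $s\ge1$ means that
$\sigma\delta q\ge1$. Put $y_j=(4^j,0,\dots,0)$ and
\[
 \omega=\RR^d\setminus\bigcup_{j\ge1}B\bigl(y_j,\abs{y_j}^\delta/100\bigr).
\]
If $B(x,\jx^\delta/2)$ meets the $j$-th hole, then
$\jx/3\le\abs{y_j}\le2\jx$. This happens for at most two $j$, and the radius of
each such hole is at most $\jx^\delta/50$. Hence $\omega$ fills at least half
of the ball.

For $f\in\cG$ and $y\in\RR^d$, estimate \eqref{eq:embedding} implies
\begin{equation}\label{eq:translate}
 \norm{\jx^n\partial^\beta f(\cdot-y)}
 \le K_1^{1+n+\abs\beta}\bigl(\abs y^n+(n!)^\nu\bigr)(\abs\beta!)^\mu\norm f_\cG
\end{equation}
with a fixed constant $K_1$. In particular, every finite linear combination $v$
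of such translates satisfies
$\norm{\jx^n\partial^\beta v}\le C_vK_1^{n+\abs\beta}(n!)^\nu(\abs\beta!)^\mu$
with some $C_v\ge1$.

Fix $\eps>0$ and a sequence $(w_i)$ in $\bigcup_LF_L$ that is dense in
$L^2(\RR^d)$. We construct an orthonormal basis and attach a positive number to
each of its vectors. Before step $i$, at most $2i-2$ vectors have been chosen.
Take $j=j(i)$ so large that
\[
 \lambda_i:=\eps\abs{y_j}^{1/\sigma}\ge2^i\e^{2c_0i}.
\]
Since $\dim F_{2i}>2i$, there is a unit vector $f_i\in F_{2i}$ such that
$\phi_i=f_i(\cdot-y_j)$ is orthogonal to all previous vectors. We add $\phi_i$
with the number $\lambda_i$. Next we apply the Gram-Schmidt procedure to $w_i$.
If this produces a new unit vector $v_i$, we add it with the number
$2^iC_{v_i}$. Let $\cT(t)$ multiply each basis vector by $\e^{-\lambda t}$,
where $\lambda$ is its number. This is a selfadjoint contraction semigroup.

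For $t\in(0,1)$ we have
\[
 \e^{-\lambda_it/2}\abs{y_{j(i)}}^n
 \le\Bigl(\frac{2\sigma}{\eps t}\Bigr)^{\sigma n}(n!)^\sigma,
 \qquad
 \e^{-\lambda_it/2}\norm{f_i}_\cG\le\frac{2^{-i}}t,
 \qquad
 \e^{-2^iC_{v_i}t}C_{v_i}\le\frac{2^{-i}}t.
\]
Since $\sigma\le r_2$ and $\sigma\le\nu$, summation over the basis and
\eqref{eq:translate} give \eqref{eq:smoothing} with $r_1=1$. On the other hand,
$\norm{\cT(T)\phi_i}=\e^{-\lambda_iT}$, whereas with $c=100^{-q}/2$,
\[
 \norm{\phi_i}_{L^2(\omega)}
 \le K\norm{f_i}_\cG\exp\bigl(-c\abs{y_{j(i)}}^{\delta q}\bigr)
 \le K\lambda_i\exp\bigl(-c(\lambda_i/\eps)^{\sigma\delta q}\bigr).
\]
As $i\to\infty$, this rules out observability in time $T$ if $\eps=c/(2T)$. If
$s>1$, then $\sigma\delta q>1$, and it does so for all $T$ at once.
\end{proof}

\subsection{A chain of delays}

A Jordan block of size $M$ acts as a delay. The next lemma shows that a
suitable input stays close to a subspace of much smaller dimension throughout
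this delay. The input is obtained by repeated averaging, as in the standard
construction of cutoff functions in \cite[Section~1.3]{Hormander}.

\begin{lemma}\label{lem:delay}
Let $M,N\in\NN$ with $M\ge6N$, and let $\tau>0$. There are an operator $A$ on
$\CC^M$, vectors $g,w$ of norm at most $1$, and a subspace $U$ with
$\dim U\le800N$ such that, for all $t\ge0$,
\begin{enumerate}[(i)]
\item $\norm{\e^{tA}}\le\min\{1,2^M\e^{-Mt/(2\tau)}\}$;
\item $\operatorname{dist}(\e^{tA}g,U)\le\e^{-N}$;
\item $\langle\e^{tA}g,w\rangle=\gamma h(t)$, where $\gamma\ge\tau/(12N)$ and
$h$ is a probability density on $[0,\infty)$ with mass at least $1-16/M$ on
$[\tau/4,2\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the shift given by $Se_j=e_{j-1}$ and $Se_1=0$. With
$\lambda=M/\tau$ and $m=\lfloor M/(6N)\rfloor\ge M/(12N)$, put
\[
 A=\lambda(S-1),\quad
 \Sigma=\frac1m\sum_{l=0}^{m-1}S^l,\quad
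 g=\sqrt m\,\Sigma^{N+1}e_M,\quad
 w=\sqrt m\,\Sigma^*e_1.
\]
Here $\norm\Sigma\le1$, and $\sqrt m\,\Sigma e_M$ and $w$ are unit vectors.
Part~(i) follows from
$\norm{\e^{tA}}\le\e^{-\lambda t}\sum_{l<M}(\lambda t)^l/l!$.

Since $A\Sigma=\lambda(S^m-1)/m$, we have $\norm{A^Ng}\le(24N/\tau)^N$. Let $U$
be spanned by the vectors $\e^{t_iA}A^lg$ with $0\le l<N$ and $t_i=i\tau/200$,
$0\le i<800$. For $t\le4\tau$, Taylor's formula bounds the distance in~(ii) by
$(24N/200)^N/N!\le\e^{-N}$. For $t\ge4\tau$, part~(i) gives
$\norm{\e^{tA}g}\le\e^{-M}$.

Finally, $\langle\e^{tA}g,w\rangle=m\langle\e^{tA}\Sigma^{N+2}e_M,e_1\rangle$,
and $\Sigma^{N+2}e_M$ is a convex combination of vectors $e_j$ with $j\ge M/2$.
For these $j$, the function
\[
 \lambda\langle\e^{tA}e_j,e_1\rangle
 =\lambda\e^{-\lambda t}\frac{(\lambda t)^{j-1}}{(j-1)!}
\]
is a probability density with mean $j/\lambda\in[\tau/2,\tau]$ and variance
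$j/\lambda^2\le\tau^2/M$. Chebyshev's inequality gives~(iii) with
$\gamma=m/\lambda$.
\end{proof}

\begin{proposition}\label{prop:chain}
Let $L_0=0$, and let $L_k,N_k\in\NN$ and $\tau_k\in(0,1]$, $k\ge1$, satisfy
\begin{equation}\label{eq:parameters}
 N_k\ge(L_{k-1}+1)^{2d},\qquad L_k\ge12N_k,\qquad\tau_k\ge1/N_k,\qquad
 \sum_k\tau_k=\infty.
\end{equation}
Let $\cW$ be a non-empty countable family of measurable sets. Suppose that for
each $\omega\in\cW$ and all sufficiently large $k$, the space $F_{L_k}$ has a
subspace of dimension $801N_k$ on which
$\norm f_{L^2(\omega)}\le\e^{-N_k}\norm f$. Then there is a contraction
semigroup that is not observable from any $\omega\in\cW$ in any time and, with
$c_1=8c_0+2$, satisfies
\begin{equation}\label{eq:chain}
 \norm{\cT(t)}_{L^2\to\cG}\le2+\sum_{k\colon c_1\tau_k>t}\e^{c_0L_k},
 \qquad0<t<1.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $(\omega_n)_{n\in\NN}$ list each element of $\cW$
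infinitely often. Choose integers $1\le a_1<b_1<a_2<b_2<\dots$ such that
\[
 4n\le\sum_{a_n<k\le b_n}\tau_k\le5n,\qquad N_{a_n}\ge n^2,
\]
and such that the hypothesis on $\omega_n$ holds for all $k\ge a_n$.

The spaces $\cH_k=F_{L_k}\ominus F_{L_{k-1}}$ form an orthogonal decomposition
of $L^2(\RR^d)$. Their dimensions satisfy
$M_k\ge L_k-L_{k-1}\ge L_k/2\ge6N_k$. We apply Lemma~\ref{lem:delay} to
$M_k,N_k,\tau_k$ and identify $\CC^{M_k}$ unitarily with $\cH_k$. This gives
$A_k,g_k,w_k,U_k,\gamma_k$, and $h_k$. Let $a_n\le k\le b_n$. Since
$\dim F_{L_{k-1}}\le N_k$, the subspace provided by the hypothesis on
$\omega_n$ meets $\cH_k$ in dimension at least $800N_k$. We choose the
identification so that $U_k$ lies in this intersection. Then
\begin{equation}\label{eq:hidden}
 \norm{\e^{tA_k}g_k}_{L^2(\omega_n)}\le2\e^{-N_k},
 \qquad t\ge0,\quad a_n\le k\le b_n.
\end{equation}
Let $A$ be the generator of the contraction semigroup $\bigoplus_k\e^{tA_k}$,
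and define
\[
 \cB f=\sum_n\sum_{a_n<k\le b_n}\eta_k\langle f,w_k\rangle g_{k-1},
 \qquad\eta_k=\e^{-2c_0L_{k-1}}.
\]
As $\norm\cB\le1$, the operators $\cT(t)=\e^{t(A+\cB-1)}$ form a contraction
semigroup.

\emph{Smoothing.} Lemma~\ref{lem:spaces}\,(ii) gives
$\norm{\e^{tA}\cB}_{L^2\to\cG}\le\sum_{k\ge1}\e^{-c_0L_k}\le1$ for all $t\ge0$.
By Duhamel's formula, we obtain for $0<t<1$ that
\[
 \norm{\cT(t)}_{L^2\to\cG}\le1+\sum_k\e^{c_0L_k}\norm{\e^{tA_k}}.
\]
If $t\ge c_1\tau_k$, then $\norm{\e^{tA_k}}\le\e^{-4c_0M_k}\le\e^{-2c_0L_k}$.
These indices contribute at most $1$ in total, and \eqref{eq:chain} follows.

\emph{Failure of observability.} Let $n$ be large, and write $a=a_n$, $b=b_n$.
For $a\le k\le b$, put
\[
 \alpha_k=\prod_{a<j\le k}(\eta_j\gamma_j)^{-1},
 \qquad\pi_k=h_{k+1}*\dots*h_b,
\]
where $\alpha_a=1$ and $\pi_b$ is the Dirac measure at $0$. Consider
$u(t)=\e^{t(A+\cB)}\alpha_bg_b$. Its only nonzero components are
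$u_k\in\cH_k$ with $a\le k\le b$, and they satisfy
$u_{k-1}'=A_{k-1}u_{k-1}+\eta_k\langle u_k,w_k\rangle g_{k-1}$ for $a<k\le b$.
Downward induction on $k$ gives
\begin{equation}\label{eq:components}
 u_k(t)=\alpha_k\int_{[0,t]}\e^{(t-t')A_k}g_k\dd\pi_k(t'),
 \qquad
 \eta_k\langle u_k(t),w_k\rangle=\alpha_{k-1}\pi_{k-1}(t),
\end{equation}
where the second identity is meant for $k>a$.

By \eqref{eq:parameters}, we have $L_{j-1}\le\sqrt{N_j}$ and
$N_{j+1}\ge(12N_j)^2$. For large $n$ it follows that
\[
 \log\alpha_k\le\sum_{j\le k}\bigl(2c_0L_{j-1}+\log(12N_j^2)\bigr)
 \le K\sqrt{N_k}\le N_k/2.
\]
Since each $\pi_k$ is a probability measure, \eqref{eq:hidden} and
\eqref{eq:components} imply
\begin{equation}\label{eq:small}
 \norm{\cT(t)u(0)}_{L^2(\omega_n)}\le2\sum_{k\ge a}\e^{-N_k/2}
 \le6\e^{-n^2/2}\quad\text{for all }t\ge0.
\end{equation}
On the other hand, Lemma~\ref{lem:delay}\,(iii) shows that $\pi_a$ has mass at
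least $1-\sum_{k>a}16/M_k\ge1/2$ on $[n,10n]$. By \eqref{eq:components} with
$k=a+1$, its density is at most $\norm{u(t)}$. Hence $\norm{u(t)}\ge1/(18n)$
for some $t\in[n,10n]$, and by contractivity
\[
 \norm{\cT(T)u(0)}\ge\e^{-10n}/(18n)\quad\text{for all }T\le n.
\]
Given $\omega\in\cW$ and $T>0$, we compare this with \eqref{eq:small} and let
$n\to\infty$ along the indices with $\omega_n=\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}\,(b) and (c)]
We first show that a contraction semigroup satisfies \eqref{eq:rate} as soon as
\begin{equation}\label{eq:fixedspace}
 \norm{\cT(t)}_{L^2\to\cG}\le\e^{KD(t)},\qquad0<t<1.
\end{equation}
Let $f=\cT(t)g$ with $\norm g=1$, and let $N=\lceil KD(t)\rceil$. Since
$\norm f\le1$, H\"older's inequality in $\xi$ and in $x$ gives
\[
 \norm{\partial^\beta f}\le\norm{\partial^{N\beta}f}^{1/N},
 \qquad
 \norm{\jx^n\partial^\beta f}
 \le\norm{\jx^{Nn}\partial^\beta f}^{1/N}\norm{\partial^\beta f}^{1-1/N}.
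\]
Using \eqref{eq:embedding}, $\norm f_\cG\le\e^N$, and
$((Nn)!)^{1/N}\le N^nn!$, we obtain
\[
 \norm{\jx^n\partial^\beta f}
 \le\e^2K^{1+n+\abs\beta}N^{n+\abs\beta}(n!)^{1-\mu}(\abs\beta!)^\mu,
\]
and this implies \eqref{eq:rate}.

(b) Fix an integer $\Theta>6d/\mu$, and put
\[
 \ell_j=2^{\Theta^j},\qquad n_j=\lfloor\ell_j^{\mu/3}\rfloor,\qquad
 t_j=c_1^{-1}\abs{\{t\in(0,1)\colon D(t)\ge\ell_j\}}.
\]
The number of indices $j$ with $\ell_j\le D(t)$ is at least
$\log\log D(t)/\log\Theta-K$, so that $\sum_jt_j=\infty$. Since
$\sum_j1/n_j<\infty$, the series still diverges if we discard all $j$ with
$t_j<1/n_j$. After discarding finitely many further indices and relabelling,
the triples $(\ell_j,n_j,t_j)$ become triples $(L_k,N_k,\tau_k)$ satisfying
\eqref{eq:parameters}. By Lemma~\ref{lem:spaces}\,(iii),
Proposition~\ref{prop:chain} applies to the family of complements of balls with
rational center and radius. If $t<c_1\tau_k$, then $L_k\le D(t)$ by
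monotonicity. Hence \eqref{eq:chain} implies \eqref{eq:fixedspace}.

(c) Let $\tau_k=1/k$. Given $L_{k-1}$, put $N_k=(L_{k-1}+k)^{2d}$, and take
$801N_k$ orthonormal functions that vanish on $\omega$. By
Lemma~\ref{lem:spaces}\,(i), we can choose $L_k\ge12N_k$ so large that their
projections onto $F_{L_k}$ span a subspace as required in
Proposition~\ref{prop:chain} with $\cW=\{\omega\}$. The right-hand side of
\eqref{eq:chain} is finite and non-increasing in $t$, so
\eqref{eq:fixedspace} holds with some $D$.
\end{proof}

\begin{remark}
The sharpness statements concern the class of all contraction semigroups with
the given smoothing estimate. The generators in this section are defined
abstractly, and we do not know whether the threshold in
Theorem~\ref{thm:slow} can be exhibited by differential operators. We also make
no claim that the exponent $(1+\delta)r_2/(1-s)$ in
Theorem~\ref{thm:fast}\,(a) is optimal.
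\end{remark}

\appendix
\section{Smoothing for equations of Shubin type}

We verify the estimates used for Theorem~\ref{thm:shubin} by means of the
parameter trick of Angenent \cite{Angenent}.

\begin{lemma}\label{lem:shubin}
Let $P(t)$ and $u$ be as in Theorem~\ref{thm:shubin}, with $P(t)$ accretive.
Then, for $\tau\in(0,1)$, $t\in[\tau,T]$, and $\beta\in\NN_0^d$,
\begin{align*}
 \norm{\partial^\beta u(t)}
 &\le K^{1+\abs\beta}\tau^{-\abs\beta/(2m)}(\abs\beta!)^{k/(k+m)}\norm{u(t-\tau)},\\
 \norm{\jx u(t)}&\le K\tau^{-1/(2k)}\norm{u(t-\tau)}.
\end{align*}
\end{lemma}

\begin{proof}
Let $H^{a,b}$ be the weighted Sobolev space with norm
$\norm{(1-\Delta)^{a/2}\jx^bf}$. The operator $x^\beta\partial^\alpha$ maps
$H^{\abs\alpha/2,\abs\beta/2}$ boundedly into its dual, see \cite{NR}.
Moreover,
$\norm f_{H^{\theta a,(1-\theta)b}}\le
K\norm f_{H^{a,0}}^\theta\norm f_{H^{0,b}}^{1-\theta}$ for $a,b>0$ and
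$\theta\in[0,1]$, see \cite[Lemma~4]{NP}. With H\"older's inequality, this
gives
\begin{equation}\label{eq:form}
 \abs{\langle x^\beta\partial^\alpha f,g\rangle}
 \le K\bigl(\norm f_V\norm g_V\bigr)^\vartheta
 \bigl(\norm f\norm g\bigr)^{1-\vartheta}
 \quad\text{if}\quad
 \frac{\abs\alpha}{2m}+\frac{\abs\beta}{2k}\le\vartheta\le1.
\end{equation}

Put $t_1=t-\tau$. For $z\in\CC^d$ and $t'\in(t_1,t)$, define
\[
 P_z(t')=\sum c_{\alpha\beta}(t')
 \Bigl(x+\frac{t'-t_1}\tau z\Bigr)^\beta\partial^\alpha-\frac z\tau\cdot\nabla.
\]
The terms of the sum that have degree $j\ge1$ in $z$ satisfy \eqref{eq:form}
with $\vartheta=1-j/(2k)$, and the last term does so with $\vartheta=1/(2m)$.
By Young's inequality,
\[
 \operatorname{Re}\langle P_z(t')f,f\rangle
 \ge\frac c2\norm f_V^2
 -K\Bigl(1+\abs z^{2k}+(\abs z/\tau)^{2m/(2m-1)}\Bigr)\norm f^2.
\]
By Lions' theorem \cite[Chapter~3]{LM}, the map
$v\mapsto(\partial_{t'}v+P_zv,v(t_1))$ is thus an isomorphism from
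$L^2(t_1,t;V)\cap H^1(t_1,t;V')$ onto $L^2(t_1,t;V')\times L^2(\RR^d)$. It
depends polynomially on $z$, so the preimage $v_z$ of $(0,u(t_1))$ is an entire
function of $z$. For real $z$, uniqueness gives
$v_z(t',x)=u(t',x+(t'-t_1)z/\tau)$. Hence $z\mapsto u(t,\cdot+z)$ has the
entire $L^2$-valued extension $v_z(t)$. The energy estimate for $v_z$ and
Cauchy's estimate on a polydisc of radius $\varrho$ now give, for
$n=\abs\beta\ge1$,
\[
 \norm{\partial^\beta u(t)}\le\frac{n!}{\varrho^n}
 \exp\Bigl(K\bigl(1+\tau\varrho^{2k}+(\varrho^{2m}/\tau)^{1/(2m-1)}\bigr)\Bigr)
 \norm{u(t-\tau)}.
\]
We use this with $\tau'=\tau n^{1-2km/(k+m)}\le\tau$ in place of $\tau$ and
with $\varrho=\tau^{1/(2m)}n^{m/(k+m)}$. Then $\tau'\varrho^{2k}\le n$ and
$\varrho^{2m}/\tau'=n^{2m-1}$. Since $\norm{u(t-\tau')}\le\norm{u(t-\tau)}$,
the first estimate follows.

The Fourier transform of $u$ solves an equation of the same type with $k$ and
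$m$ interchanged. The first estimate for this equation, with $\abs\beta\le1$,
gives the second one.
\end{proof}

\end{document}
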